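# On the Rank of the Foreground in Accurate Attention Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Attention weights are trained for accuracy but read as explanations. We ask how low an accurate model can rank the single informative segment, the foreground, among $m$ segments in $\mathbb R^d$. We study one soft attention head that scores each segment separately and averages the raw segments. Suppose that the segments are signals of polylogarithmic norm in standard Gaussian noise, and that the focus model takes at most $Q$ distinct values. The focus and classification models are otherwise arbitrary. We prove that any advantage over chance is at most, up to a vanishing error, the probability that the foreground has rank $\tilde O(d+(mQ)^{2/3})$. We also prove that accuracy cannot approach one if the rank is almost always polynomially larger than $\sqrt d+(mQ)^{2/3}$. Explicit models on Gaussian tasks match the exponents in both bounds. With about $\sqrt m$ score values, or in dimension about $m^2$, a model can be almost perfectly accurate while ranking the foreground last. Finally, if the scores are unrestricted, then on any fixed task with disjointly supported densities, every bounded focus function is a limit in probability of the focus functions of accurate models as $m\to\infty$.

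## 1 Introduction

An attention model returns a prediction together with a ranking of the parts of its input. The ranking is often shown to users as the reason for the prediction. Training, however, sees only labels. Trust in the ranking therefore rests on an assumption: a model could not be accurate unless it looked in the right place.

Pandey, Vashisht and Ramaswamy [2] made this assumption testable through the selective dependence classification (SDC) problem, and gave examples in which it fails. Vashisht and Ramaswamy [1] then compared soft attention, hard attention and latent variable marginal likelihood (LVML) attention on that problem. They observed that the last two need a confident focus to reach a low loss, whereas soft attention does not. This leaves a basic question open. Does the accuracy of a soft attention model force anything at all about its attention?

**Contributions:** We answer this question for one head with segment-wise scores. Let $R$ be the rank of the foreground among the $m$ segments.

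- For bounded signals in Gaussian noise, we give two upper bounds on accuracy in terms of the law of $R$ (Theorems 1 and 2). They hold for every measurable classifier and every focus with at most $Q$ values, and hence for every architecture and training method that produces such a focus.
- On Gaussian tasks with a fixed number of classes, we construct models that match the exponents of both bounds (Theorem 3). This gives a phase diagram with three phases (Corollary 1).
- Some restriction on the scores is necessary. Without one, on tasks with disjointly supported densities and large $m$, accuracy is compatible with any bounded focus function, up to a small error on most segments (Theorem 4).

The constructions are existence results. We do not claim that gradient descent finds them.

**Related Work:** Whether attention explains predictions has mostly been debated through experiments [3, 4, 5]. Brunner et al. [6] show by linear algebra that the output of a head need not determine its weights. Bai et al. [7] point out that the weights can themselves carry the label. Our constructions are instances of that mechanism, and our upper bounds limit it. Yu et al. [8] illustrate that the best soft attention model can favour the less informative input. Wäldchen et al. [9] obtain interpretability guarantees by adding an adversarial selector to a hard selection scheme. Analyses of training, such as [10, 11, 12], treat specific parametric models. We know of no earlier bound on the foreground rank in soft attention that allows arbitrary focus and classification networks.

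Our constructions borrow two ideas. Heavily attended tokens with small values, called sinks, were observed in [13, 14]. Hiding a message in a lattice coset is the principle of quantization index modulation [15]. The upper bounds use the martingale embedding method of Eldan, Mikulincer and Zhai [16].

## 2 Inference methods and the foreground rank

### 2.1 Selective Dependence Classification

A task consists of a background distribution $D_0$ and foreground distributions $D_1,\dots,D_C$ on $\mathbb R^d$, with $C\ge2$. The pair $(Y,Z)$ is uniform on $[C]\times[m]$. Given this pair, the segments are independent, with $x_Z\sim D_Y$ and $x_j\sim D_0$ for $j\ne Z$. The model sees $x_1,\dots,x_m$ and predicts $Y$.

Throughout, $m\ge3$, $\ell=\log m$, and $\gamma=N(0,I_d)$.

### 2.2 Paradigms of Attention

A model consists of a measurable focus $f:\mathbb R^d\to\mathbb R$ and a measurable classifier $q$ from $\mathbb R^d$ to probability vectors on $[C]$. Put
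$$w_j=e^{f(x_j)},\qquad a_j=\frac{w_j}{\sum_i w_i},\qquad z=\sum_j a_jx_j .$$
The class scores in the three paradigms of [1] are
$$s^{\rm SA}=q(z),\qquad s^{\rm LV}=\sum_j a_j\,q(x_j),\qquad s^{\rm HA}=q(x_{j^*}),$$
where $j^*$ maximises $f(x_j)$ and ties are broken uniformly at random.

We measure performance by $\mathrm{Acc}=\mathbf E[s_Y]$. For soft and hard attention, this includes top-1 accuracy, since $q$ may be one-hot. We measure interpretability by the **foreground rank**
$$R=\#\{j: f(x_j)\ge f(x_Z)\}.$$
The interpretability measure of [2] is $\mathbf P(R=1)$. Below, $r$ always denotes a positive integer.

### 2.3 A Baseline for Comparing the Paradigms

For two of the paradigms, accuracy controls the rank for an elementary reason.

**Proposition 1.** *For every task, every hard attention or LVML model, and every $r$,*
$$\mathrm{Acc}\le \frac1C+\mathbf P(R\le r)+\frac1r .$$

The term $1/C$ allows for one class being predicted by default, as in the first error mode of [2].

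The argument fails for soft attention. There the classifier acts after the averaging, so it can amplify an arbitrarily small trace of the foreground. All proofs are in the appendix.

## 3 Interpretability of Accurate Soft Attention Models

**Assumption 1.** For $k=0,\dots,C$, $D_k=\nu_k*\gamma$, where $\nu_k$ is any distribution on the centred ball of radius $\Delta\ge1$.

**Assumption 2.** The focus $f$ takes at most $Q$ distinct values.

A network whose scores are stored in $b$ bits satisfies Assumption 2 with $Q=2^b$. We assume nothing about the spacing or range of the values, and nothing about the regularity of $f$ or $q$.

### 3.1 Accuracy above chance

**Theorem 1.** *There is an absolute constant $K$ with the following property. Under Assumptions 1 and 2, if $\varepsilon\in(0,1)$ and*
$$r\ \ge\ K(\ell/\varepsilon)^K\Big(d+(mQ\Delta)^{2/3}\Big),$$
*then every soft attention model satisfies*
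$$\mathrm{Acc}\le\frac1C+\mathbf P(R\le r)+\varepsilon .$$

For example, let $d\le m^{1-c}$ and $Q\Delta\le m^{1/2-c}$ for a fixed $c>0$. If the accuracy tends to one, then the foreground outranks all but a vanishing fraction of the backgrounds with probability at least $1-1/C-o(1)$.

### 3.2 Nearly perfect accuracy

For models that make almost no errors, $d$ can be replaced by $\sqrt d$.

**Theorem 2.** *For every $c\in(0,1)$ there are $\eta>0$ and $m_0$, depending only on $c$, with the following property. Under Assumptions 1 and 2, if $m\ge m_0$ and*
$$r\ \ge\ m^c\Big(\sqrt d+(mQ\Delta)^{2/3}\Big),$$
*then every soft attention model satisfies $\mathrm{Acc}\le1-\eta+\mathbf P(R\le r)$.*

### 3.3 Explanation for the Thresholds

Both theorems compare $z$ with the average of the backgrounds alone, which is independent of $Y$. Informally, the foreground changes this average in two ways.

First, it shifts the numerator. The $r$ backgrounds that outrank it add noise, but the focus chooses those backgrounds. It can pick them from slabs of width about $r/(mQ)$, which leaves noise of size $r^{3/2}/(mQ)$ in one direction. This hides a shift of size $\Delta$ once $r\gg(mQ\Delta)^{2/3}$.

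Second, it enlarges the denominator, shrinking $z$ by a relative amount of at most $1/r$. The norm of a Gaussian vector has relative fluctuations of order $1/\sqrt d$, which gives the threshold $\sqrt d$. If one background of known norm dominates the average, the shrinkage is easier to detect, and the threshold becomes $d$. The focus cannot arrange this on almost all inputs, which is why the two theorems differ.

## 4 The Planted Gaussian Setting

In this section $C$ is fixed and $m\to\infty$. The task, $d$ and $Q$ may depend on $m$.

**Assumption 3.** $D_0=\gamma$ and $D_y=N(\mu_y,I_d)$ with $|\mu_y|\le\ell$. For some unit vector $\mathbf e$ and some $\Delta_0\ge4\sqrt\ell$, we have $\langle\mathbf e,\mu_y\rangle=y\Delta_0$ for all $y\in[C]$.

One example, available in every dimension, is $\mu_y=4y\sqrt\ell\,\mathbf e$. Another is a family of orthogonal means of a common, suitably large length, with $\mathbf e\propto\sum_y y\mu_y$. This is a noisy counterpart of the linear orthogonal setting in [1]. These tasks satisfy Assumption 1 with $\Delta=\ell$, and thresholding $\langle\mathbf e,x\rangle$ locates the foreground with high probability.

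**Theorem 3.** *Let Assumption 3 hold and let $Q\ge C+3$. In each case below there are soft attention models with at most $Q$ score values for which, with probability tending to one, at least $r$ backgrounds score strictly above the foreground.*

*(a) If $r\le\min\{m,(mQ)^{2/3}\}/\ell$, the models have $\mathrm{Acc}\to1$.*

*(b) If $r\le\min\{m,\sqrt d\}/\ell$, the models have $\mathrm{Acc}\to1$.*

*(c) If $r\le\min\{m,d\}/\ell$, the models have $\liminf\mathrm{Acc}\ge\frac1C+\frac1e\big(1-\frac1C\big)$.*

*One may take $r=m-1$, so that the foreground is ranked last, in (a) if $Q\ge\sqrt m\,\ell^2$, in (b) if $d\ge m^2\ell$, and in (c) if $d\ge m\ell$.*

Theorems 1–3 immediately give the following phase diagram.

**Corollary 1.** *Let Assumption 3 hold, with $d=m^{\alpha+o(1)}$, $C+3\le Q=m^{\beta+o(1)}$ and $r=\lfloor m^\rho\rfloor$, where $0<\rho<1$. Put*
$$\rho_1=\max\Big\{\frac{2(1+\beta)}3,\ \frac\alpha2\Big\},\qquad \rho_2=\max\Big\{\frac{2(1+\beta)}3,\ \alpha\Big\}.$$
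*Among sequences of soft attention models with at most $Q$ score values and $\mathbf P(R\le r)\to0$, the best limiting accuracy is as follows.*

| Rank exponent | Best limiting accuracy |
|---|---|
| $\rho<\rho_1$ | $1$ |
| $\rho_1<\rho<\rho_2$ | strictly between $1/C$ and $1$ |
| $\rho>\rho_2$ | $1/C$ |

For hard attention and LVML, Proposition 1 limits the accuracy to $1/C+o(1)$ for every $\rho>0$. Soft attention can hide the foreground at rank about $m^{2/3}$ even when $d=1$ and $Q$ is constant.

The CIFAR tasks of [1] have $d=3072$ and $m\le20$, so $d$ is well above $m^2$. This is only suggestive, because those data are not Gaussian and our constructions are asymptotic.

## 5 Focus Models with Unrestricted Scores

The mechanism behind Theorem 3(a) does not need Gaussian data.

**Theorem 4.** *Fix a task in which $D_0,\dots,D_C$ have densities and are concentrated on pairwise disjoint sets. Fix any bounded measurable $f_0:\mathbb R^d\to\mathbb R$. There are soft attention models $(f_m,q_m)$ such that, as $m\to\infty$, $\mathrm{Acc}\to1$ and $f_m\to f_0$ in probability under each $D_k$.*

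For instance, take $f_0=-1$ on the foreground sets and $f_0=0$ elsewhere. Then the accuracy tends to one while $R/m\to1$ in probability.

The exceptional segments matter here. A few backgrounds near a hyperplane receive very large weights and act as sinks. They make the denominator of the softmax nearly known, so the classifier can read the unnormalised weighted sum. Small adjustments to the other weights place this sum near a lattice coset that identifies the label.

## 6 Conclusion

For bounded signals in Gaussian noise, the accuracy of a soft attention head does constrain its attention, whatever networks are used, provided that the dimension and the number of score values are small enough. On planted Gaussian tasks we have determined the exponents of the constraint. It is polynomially weaker than the one for hard attention and LVML, and it disappears at about $\sqrt m$ score values or dimension $m^2$.

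The restriction to one head is essential. Under Assumption 3, let two heads give weight $1$ to backgrounds, and weights $1/2$ and $1/4$ respectively to the foreground. Both rank it last, yet their outputs satisfy $(m-\frac12)z_1-(m-\frac34)z_2=x_Z/4$.

We have not optimised the logarithmic factors or determined the exact accuracy in the middle phase. Which of these models training can reach also remains open.

## A Appendix

### A.1 Proof of Proposition 1

In both paradigms, the expected class score given the segments is $\sum_j a'_jq(x_j)$. Here $a'=a$ for LVML, and $a'$ is uniform on the maximisers of $f$ for hard attention. Let $\bar a$ be the same weights computed from the backgrounds alone.

We have $a'_Z\le1/R$ and $a'_j\le\bar a_j$ for $j\ne Z$. The probability vector $\sum_{j\ne Z}\bar a_jq(x_j)$ is independent of $Y$, so its $Y$-th coordinate has mean $1/C$. Therefore $\mathrm{Acc}\le1/C+\mathbf E[1/R]$, and the claim follows. ∎

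### A.2 Sums of Conditioned Gaussian Vectors

In Sections A.2–A.4, $m$ exceeds an absolute constant and $\lesssim$ hides absolute constants. We write $\gamma_A$ for $\gamma$ conditioned on $A$, and $\mathrm{TV}(U,V)$ for the total variation distance between the laws of $U$ and $V$. Applying a common map, or adding a common independent summand, does not increase this distance.

We use two published inequalities.

- **Talagrand [17].** $W_2(\nu,\gamma)^2\le2\,\mathrm{KL}(\nu\|\gamma)$. In particular, the squared norm of the mean of $\nu$ is at most $2\,\mathrm{KL}(\nu\|\gamma)$.
- **Shannon–Stam [18].** If the $X_j$ are independent and centred and $\sum c_j^2=1$, then $\mathrm{KL}(\sum c_jX_j\|\gamma)\le\sum c_j^2\,\mathrm{KL}(X_j\|\gamma)$.

The first lemma is standard.

**Lemma 1.** *Let $\gamma(A)\ge m^{-3}$ and $G_A\sim\gamma_A$. Then $G_A$ can be coupled with $G\sim\gamma$ so that $\mathbf E|G_A-G|^2\le6\ell$. Moreover, $|\mathbf EG_A|\le\sqrt{6\ell}$ and $\|\mathrm{Cov}(G_A)-I\|_{HS}\lesssim\ell$.*

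**Proof:** Since $\mathrm{KL}(\gamma_A\|\gamma)\le3\ell$, Talagrand's inequality gives the first two claims. For symmetric $H$ with $\|H\|_{HS}=1$, diagonalisation gives $\mathbf E\exp((G^\top HG-\operatorname{tr}H)/4)\le e^{1/8}$. Jensen's inequality then gives $\mathbf E[G_A^\top HG_A-\operatorname{tr}H]\le12\ell+\frac12$. Take the supremum over $H$ and subtract the outer product of the mean. ∎

**Lemma 2 (shifts).** *Let $N\le m$ and $Np^2\ge\ell^2$. Let $S=\sum_{j=1}^Nw_jG_j$, with independent $G_j\sim\gamma_{A_j}$, $\gamma(A_j)\ge p$ and $w_j\ge w>0$. Then for every $u\in\mathbb R^d$,*
$$\mathrm{TV}(S+u,S)\lesssim\frac{\ell\,|u|}{wp\sqrt N}+\frac1m .$$

**Proof:** Rescale so that $w=1$.

*Reduction to one dimension.* Condition on the components of all $G_j$ orthogonal to $u$. The remaining coordinate $\xi_j$ is a standard normal conditioned on a section of $A_j$. This section has measure below $p/2$ with probability at most $(p/2)/p=1/2$.

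Thus, except with probability $e^{-N/8}\le m^{-2}$, there is a set $J$ of at least $N/4$ indices for which the density of $\xi_j$ is at most $2/p$ times the standard normal density. It suffices to bound $\mathrm{TV}(T+|u|,T)$ for $T=\sum_{j\in J}w_j\xi_j$.

*Characteristic functions.* The sum of the standard normal density over a progression of step $h$ is at most $0.4+1/h$. Hence for $t\ne0$, $\theta\in\mathbb R$ and $0<\eta\le1$, the set $\{x:\operatorname{dist}(tx-\theta,2\pi\mathbb Z)\le\eta\}$ has standard normal measure at most $2\eta/\min(|t|,1)$.

Take $\eta=p\min(|t|,1)/8$, and let $\theta$ be the argument of $\mathbf Ee^{it\xi_j}$. Then $\xi_j$ avoids this set with probability at least $1/2$, so
$$|\mathbf Ee^{it\xi_j}|\le1-\tfrac12(1-\cos\eta)\le\exp\big(-p^2\min(t^2,1)/320\big).$$
Put $t_0=\ell/(p\sqrt N)\le1$, and let $w_*$ be the largest weight in $J$. For $|t|\ge t_0$, the characteristic functions of the other summands of $T$ have product at most $e^{-\ell^2/1600}$ in absolute value. The summand with weight $w_*$ has density at most $1/(pw_*)$.

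*Splitting the density.* Fix a real Schwartz function $\psi$ with $0\le\hat\psi\le1$ and $\hat\psi=1$ on $[-1,1]$. Put $\psi_0(x)=t_0\psi(t_0x)$. Let $\varrho$ be the density of $T$, and let $H=\varrho-\varrho*\psi_0$. Plancherel's identity gives
$$\|H\|_2\le e^{-\ell^2/1600}(pw_*)^{-1/2}.$$
Since $1/p\le\sqrt m$, we also have $\int|x||H(x)|\,dx\lesssim\mathbf E|T|+1/t_0\lesssim m^2w_*$. Use Cauchy–Schwarz on $|x|\le m^4w_*$ and the first moment outside this interval. The result is $\|H\|_1\lesssim m^{-2}$.

Finally, shifting $\varrho*\psi_0$ by $|u|$ changes it by at most $|u|t_0\|\psi'\|_1$ in $L^1$. ∎

By conditioning, Lemma 2 also bounds $\mathrm{TV}(S+U,S+U')$ for any pair $(U,U')$ independent of $S$, with $\mathbf E|U-U'|$ in place of $|u|$.

The next proof follows the coupling in [16, Theorem 10]. We add a stopping rule and a trace estimate, which make the error independent of $d$ for these summands.

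**Lemma 3 (Gaussian approximation).** *Let $N\le m$. Let $S=\sum_{j=1}^Nw_jG_j$, with independent $G_j\sim\gamma_{A_j}$, $\gamma(A_j)\ge1/m$ and $w_j\in[1,2]$. There are a coupling of $S$ with a vector $\tilde S$ and a Gaussian vector $\Xi$, and an orthogonal projection $\Pi$ of rank $\lesssim\ell^4$, such that*
$$\mathbf P(S\ne\tilde S)\le\frac1m,\qquad\mathbf E|\tilde S-\Xi|\lesssim\ell^3,\qquad\mathrm{Cov}(\Xi)\succeq\frac N2(I-\Pi).$$

**Proof:** Realise $G_j$ as $X_j(1)$, where the $X_j$ are independent Brownian motions conditioned to end in $A_j$. Put $\chi_j(t,x)=\gamma\big((A_j-x)/\sqrt{1-t}\big)$. By Doob's transform, $dX_j=\nabla\log\chi_j\,dt+dB_j$ for independent Brownian motions $B_j$.

The martingale $\mathbf E[G_j\mid X_j(t)]$ equals $X_j+(1-t)\nabla\log\chi_j$. Itô's formula therefore gives
$$G_j=\mathbf EG_j+\int_0^1\Sigma_j\,dB_j,\qquad\Sigma_j=I+(1-t)\nabla^2\log\chi_j .$$
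Differentiating the Gaussian integral shows that $\Sigma_j(t)$ is the covariance of $\gamma$ conditioned on $(A_j-X_j(t))/\sqrt{1-t}$. In particular, it is positive definite.

Let $\tau_j$ be the first time $t<1$ at which $\chi_j(t,X_j(t))\le m^{-3}$. For unconditioned Brownian motion, the probability of reaching this time and then ending in $A_j$ is at most $m^{-3}$. Hence $\mathbf P(\tau_j<1)\le m^{-2}$.

Replace $\Sigma_j$ by $I$ from time $\tau_j$ onwards, and call the result $\tilde\Sigma_j$. Put
$$\tilde S=\mathbf ES+\sum_jw_j\int_0^1\tilde\Sigma_j\,dB_j .$$
Then $\mathbf P(S\ne\tilde S)\le1/m$. By Lemma 1, $M_j=\tilde\Sigma_j^2$ satisfies $\|M_j-I\|_{HS}\le\Lambda$ at all times, for a deterministic $1\le\Lambda\lesssim\ell^2$.

Let $V=\sum w_j^2M_j$, $\bar V=\mathbf EV$ and $\sigma^2=\sum w_j^2\ge N$. By Lévy's characterisation, $dB=V^{-1/2}\sum w_j\tilde\Sigma_j\,dB_j$ defines a Brownian motion, and $\tilde S=\mathbf ES+\int V^{1/2}dB$. Define the Gaussian vector $\Xi=\mathbf ES+\int\bar V^{1/2}dB$.

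For positive definite $A$ and $A'$,
$$\|A^{1/2}-A'^{1/2}\|_{HS}^2\le\operatorname{tr}\big((A-A')^2A'^{-1}\big).$$
This is [16, Lemma 1]. It follows by expanding in the two eigenbases and using $(\sqrt a-\sqrt{a'})^2\le(a-a')^2/a'$. Therefore
$$\mathbf E|\tilde S-\Xi|^2\le\int_0^1\operatorname{tr}(E_t\bar V_t^{-1})\,dt,\qquad E_t=\sum_jw_j^4\,\mathbf E(M_j-\mathbf EM_j)^2 .$$
We have $\operatorname{tr}E_t\le4\sigma^2\Lambda^2$ and $E_t\preceq4(1+\Lambda)\bar V_t$.

Since $\|\bar V_t/\sigma^2-I\|_{HS}\le\Lambda$, at most $4\Lambda^2$ eigenvalues of $\bar V_t$ lie below $\sigma^2/2$. Each of these contributes at most $4(1+\Lambda)$ to $\operatorname{tr}(E_t\bar V_t^{-1})$. The other eigenvalues contribute at most $8\Lambda^2$ in total. Thus $\mathbf E|\tilde S-\Xi|^2\lesssim\Lambda^3\lesssim\ell^6$.

Finally, $\mathrm{Cov}(\Xi)=\int\bar V_t\,dt$ satisfies the same Hilbert–Schmidt bound. Let $\Pi$ project onto its eigenspaces with eigenvalue below $\sigma^2/2$. ∎

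### A.3 Removing the Foreground from the Average

In this section the weights are deterministic and positive. Index the foreground by $0$ and give it weight $1$. Assume the following.

- The vectors $x_j=b_j+G_j$, $0\le j<m$, are independent. Here the $b_j$ are fixed with $|b_j|\le\Delta$, and $G_j\sim\gamma_{A_j}$ with $\gamma(A_j)\ge m^{-3}$.
- At least $r/2$ indices $j\ge1$ are *good*, meaning that $w_j\ge1$ and $\gamma(A_j)\ge p$.
- $r\le m$, $d\le m^2$ and $p^2r\ge\ell^4$.

Put $S=\sum_{j\ge1}w_jx_j$, $W=\sum_{j\ge1}w_j$ and $\zeta=\ell^5/(p\sqrt r)\ge1/m$. Let $w_{(1)}\ge w_{(2)}\ge\cdots$ be the sorted background weights. Lemma 2, applied to the good indices, gives
$$\mathrm{TV}(S+u,S)\lesssim\zeta(1+|u|).\tag{1}$$

**Lemma 4 (added noise).** *For $v>0$ and an independent $G\sim\gamma$,*
$$\mathrm{TV}(S+\sqrt v\,G,S)\lesssim\frac{v\ell\sqrt d}{r}+\zeta(1+\sqrt v).$$

**Proof:** If at least $r/4$ good weights are at least $m$, apply Lemma 2 with $w=m$, using $\mathbf E|G|\le\sqrt d\le m$.

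Otherwise, at least $r/4$ good weights lie in $[1,m)$. Some interval $[w,2w)$ with $w\ge1$ then contains two disjoint blocks of $N=\lceil r/(20\ell)\rceil$ good weights each. Discard the other summands and the $b_j$, and divide by $w$, which only decreases $v$. It remains to treat $S_1+S_2$, the sums over the two blocks, with weights in $[1,2]$.

Apply Lemma 3 to $S_1$ and Lemma 2 to $S_2$. This gives
$$\mathrm{TV}(S_1+S_2,\ \Xi+S_2)\lesssim\frac{\ell^4}{p\sqrt N}+\frac1m\lesssim\zeta,$$
and the same bound holds after adding $\sqrt v\,G$ to both sides.

Write $G=\Pi G+(I-\Pi)G$. Since $\mathbf E|\Pi G|\lesssim\ell^2$, Lemma 2 for $S_2$ removes $\sqrt v\,\Pi G$ at a cost $\lesssim\zeta(1+\sqrt v)$.

The vector $\Xi$ contains an independent summand with law $N(0,\frac N2(I-\Pi))$. Adding $\sqrt v(I-\Pi)G$ multiplies its variance by $1+2v/N$ in at most $d$ coordinates. The resulting relative entropy is at most $dv^2/N^2$. By Pinsker's inequality, the cost is $\lesssim v\sqrt d/N$. ∎

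**Lemma 5 (removing the foreground).** *Let $1\le v\le r/8$ and*
$$\Gamma=\frac{\sqrt d\;w_{(1)}}{W\max\{w_{(2)},\sqrt r\}}.$$
*Then*
$$\mathrm{TV}\Big(\frac{S+x_0}{W+1},\frac SW\Big)\lesssim\frac{v\ell\sqrt d}r+\zeta\big(\sqrt v+\Delta+\sqrt\ell\big)+\frac\ell{\sqrt v}+\sqrt\ell\,\Gamma .$$

**Proof:** Put $\kappa=W/(W+1)$. The left side is at most $\mathrm{TV}(S+x_0,S)+\mathrm{TV}(\kappa S,S)$.

*The numerator.* By Lemma 1, couple $x_0$ with $G\sim\gamma$ so that $\mathbf E|x_0-G|\le\Delta+\sqrt{6\ell}$. Then (1) and Lemma 4 give
$$\mathrm{TV}(S+x_0,S)\lesssim\zeta(\Delta+\sqrt\ell)+\ell\sqrt d/r .$$

*Reduction to centred sums.* Assign the sorted backgrounds alternately to groups 1 and 2. Let $\sigma_i^2$ be the sum of the squared weights in group $i$. Then
$$\max\{w_{(2)}^2,\,r/8\}\le\sigma_2^2\le\sigma_1^2\le\sigma_2^2+w_{(1)}^2,\qquad\sigma_i\le W.\tag{2}$$
With independent $G'_1,G'_2\sim\gamma$, define
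$$U_i=\sum_{j\in\text{group }i}w_j(x_j-\mathbf Ex_j)+\sqrt v\,G'_i,\qquad U=U_1+U_2 .$$
Lemma 4 bounds $\mathrm{TV}(S,U+\mathbf ES)$, and hence also the distance after multiplying both by $\kappa$.

By Lemma 1, $(1-\kappa)|\mathbf ES|\le\Delta+\sqrt{6\ell}$. So (1) bounds $\mathrm{TV}(U+\kappa\mathbf ES,U+\mathbf ES)$. All these errors are within the claimed bound, and it remains to estimate $\mathrm{TV}(\kappa U,U)$.

*Fisher information.* Let $J_i$ be the Fisher information matrix of $U_i$. Write $U_i=\sigma_iT_i+\sqrt v\,G_i'$. Centring decreases relative entropy to $\gamma$, so Shannon–Stam gives $\mathrm{KL}(T_i\|\gamma)\le3\ell$.

Bound the differential entropy $\mathsf h(U_i)$ by its cross-entropy with $N(0,\sigma_i^2I)$. For the mutual information this yields
$$I(G_i';U_i)=\mathsf h(U_i)-\mathsf h(\sigma_iT_i)\le\frac{vd}{2\sigma_i^2}+\mathrm{KL}(T_i\|\gamma).$$
The gradient of the log-density of $U_i$, evaluated at $U_i$, is $-\mathbf E[G'_i\mid U_i]/\sqrt v$. Talagrand's bound on the mean, applied to the conditional law of $G'_i$, gives
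$$\operatorname{tr}J_i\le\frac{2I(G'_i;U_i)}v\le\frac d{\sigma_i^2}+\frac{6\ell}v.\tag{3}$$
Also, $\mathrm{TV}(U_i+u,U_i)\le\frac12\sqrt{u^\top J_iu}$ by Cauchy–Schwarz. Lemma 1 and $v\le\sigma_i^2$ give $\|\mathrm{Cov}(U_i)\|_{op}\lesssim\ell\sigma_i^2$.

*A dilation as two shears.* Define
$$\Phi_1(u_1,u_2)=\Big(u_1-\frac{u_2}W,\ u_2\Big),\qquad\Phi_2(u_1,u_2)=\Big(u_1,\ u_2-\frac{u_1}{W+1}\Big).$$
The two components of $\Phi_2\Phi_1(u_1,u_2)$ add up to $\kappa(u_1+u_2)$. Therefore
$$\mathrm{TV}(\kappa U,U)\le\sum_{i=1}^2\mathrm{TV}\big(\Phi_i(U_1,U_2),(U_1,U_2)\big).$$
Conditioned on the component it leaves fixed, each shear is a translation. Hence, by (3),
$$\mathrm{TV}(\kappa U,U)\lesssim\frac{\sqrt\ell}W\Big(\sigma_2\sqrt{\operatorname{tr}J_1}+\sigma_1\sqrt{\operatorname{tr}J_2}\Big)\lesssim\frac{\sqrt{\ell d}}W\cdot\frac{\sigma_1}{\sigma_2}+\frac\ell{\sqrt v}.$$
By (2) and $W\ge r/2$, the first term on the right is $\lesssim\sqrt{\ell d}/r+\sqrt\ell\,\Gamma$. ∎

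### A.4 Proofs of Theorems 1 and 2

Return to the SDC model. Let $W$ be the total background weight, and let $w_{(i)}$ be the sorted background weights. Put
$$z_0=\frac1W\sum_{j\ne Z}w_jx_j,\qquad\Gamma=\frac{\sqrt d\;w_Z\,w_{(1)}}{W\max\{w_{(2)},\sqrt r\,w_Z\}}.$$
The vector $z_0$ and the sorted background weights are jointly independent of $Y$. On $\{R>r\}$ we have $W\ge rw_Z$, so
$$\Gamma\le\min\Big\{\sqrt{\frac dr},\ \ \frac{\sqrt d\,w_{(1)}}{r\,w_{(2)}},\ \ \frac{\sqrt d\,w_Z}{w_{(2)}}\Big\}.\tag{4}$$

**Lemma 6.** *There is an absolute constant $K_0$ with the following property. Let Assumptions 1 and 2 hold, let $\varepsilon\in(0,1)$, and suppose*
$$K_0(\ell/\varepsilon)^{K_0}\big(\sqrt d+(mQ\Delta)^{2/3}\big)\le r<m .$$
*Let $\mathcal E\subseteq\{R>r\}$ be an event determined by $Z$ and the focus scores, on which $\Gamma\le\varepsilon/(K_0\sqrt\ell)$. Then*
$$\mathbf E[q_Y(z)\mathbf 1_{\mathcal E}]\le\mathbf E[q_Y(z_0)\mathbf 1_{\mathcal E}]+\varepsilon .$$

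**Proof:** The hypothesis implies $m>K_0/\varepsilon$, $Q\le m$ and $d\le m^2$.

Write $x_j=b_j+G_j$ as in Assumption 1. Condition on $Y$, $Z$, all $b_j$ and all scores $f(x_j)$. The $G_j$ remain independent, with laws $\gamma_{A_j}$, where $A_j=\{u:f(b_j+u)=f(x_j)\}$.

For each value of $b_j$ there are at most $Q$ possible sets $A_j$, and they partition $\mathbb R^d$. Hence
$$\mathbf P(\gamma(A_j)<\theta)\le Q\theta\qquad\text{for all }\theta>0 .$$
So all $\gamma(A_j)\ge m^{-3}$, except with probability $1/m$. Put $p=\varepsilon r/(16mQ)$. By Markov's inequality, at most $r/2$ backgrounds have $\gamma(A_j)<p$, except with probability $\varepsilon/8$.

On $\mathcal E$, outside these exceptions, divide all weights by $w_Z$. At least $r/2$ backgrounds are then good, and
$$\zeta=\frac{16\,\ell^5mQ}{\varepsilon r^{3/2}}.$$
Choose $v=(K_1\ell/\varepsilon)^2$ with a large absolute constant $K_1$, and then choose $K_0$ large enough. The conditions of Section A.3 and $v\le r/8$ hold, and the bound in Lemma 5 is at most $\varepsilon/2$.

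Since $Y$ is fixed by the conditioning and $0\le q_Y\le1$, the conditional means of $q_Y(z)$ and $q_Y(z_0)$ differ by at most $\varepsilon/2$. Adding the exceptional probabilities finishes the proof. ∎

Both theorems are trivial when $r\ge m$, so assume $r<m$.

**Proof of Theorem 1:** Take $\mathcal E=\{R>r\}$. For large $K$, the first bound in (4) verifies the hypothesis of Lemma 6. Hence
$$\mathrm{Acc}\le\mathbf P(R\le r)+\mathbf E[q_Y(z_0)]+\varepsilon,$$
and $\mathbf E[q_Y(z_0)]=1/C$. ∎

**Proof of Theorem 2:** Consider the following event, which depends only on the backgrounds:
$$\mathcal B=\{w_{(1)}\le m^{c/2}w_{(2)}\}\cup\{w_{(2)}\ge m^2w_{(r)}\}.$$
On $\mathcal E=\mathcal B\cap\{R>r\}$ we have $w_Z\le w_{(r)}$. So (4) gives $\Gamma\le m^{-c/2}$. For large $m$, Lemma 6 applies with $\varepsilon=1/\ell$ and yields
$$\mathrm{Acc}\le\mathbf P(R\le r)+1-\Big(1-\frac1C\Big)\mathbf P(\mathcal B)+\frac1\ell .$$

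It remains to bound $\mathbf P(\mathcal B)$ from below. Put $n=m-1$, and let $\theta$ be the largest value of $f$ with $nD_0(f\ge\theta)\ge r/2$. Then $nD_0(f>\theta)<r/2$. By Chernoff's bound, $w_{(r)}\le e^\theta$ except with probability $e^{-r/6}$.

Let $J=\lceil4/c\rceil$. Split $[\theta,\infty)$ into $J$ equal intervals covering $[\theta,\theta+2\ell)$, together with $[\theta+2\ell,\infty)$. For large $m$ we have $r/2\ge J+1$, so some piece contains at least one background score in expectation. Let $I$ be the highest such piece.

The pieces above $I$ have total probability at most $J/n$. They therefore contain no background score with probability at least $e^{-2J}$. Given this, $I$ contains at least two background scores with probability at least $1/4$.

The two highest background scores then lie in $I$. If $I$ is bounded, their difference is at most $c\ell/2$. If $I$ is unbounded, then $w_{(2)}\ge m^2e^\theta$. Consequently
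$$\mathbf P(\mathcal B)\ge e^{-2J}/4-e^{-r/6}.$$
Since $C\ge2$ and $r\ge m^c$, the theorem holds with $\eta=e^{-2J}/10$. ∎

### A.5 Building Sinks from the Background

From now on $C$ is fixed, $m\to\infty$, and $\lambda=\ell^{1/10}$. We specify a focus through its weights $e^f$.

**Lemma 7.** *For each $m$, suppose we are given a task and an affine function $\xi$ whose law under $D_0$ has a density. Let $\delta,\tau,B>0$, with $D_0(|\xi|\le\tau)=\lambda^5/m$. Assume the following.*

*(i) There are disjoint sets $F_1,\dots,F_C$ with $D_y(F_y)\to1$ and $mD_0(F_y)\to0$.*

*(ii) There is a bounded positive function $w$, with $w\le1$ on $\{|\xi|\le\tau\}$, such that*
$$\operatorname{dist}\Big(\sum_{j\ne Z}w(x_j)\xi(x_j),\ \delta\mathbb Z\Big)=o_P(\delta/\lambda^2).$$

*(iii) For $\phi\in(0,1]$ there are weights $w_{y,\phi}:F_y\to(0,B]$, jointly measurable in $\phi$ and $x$, such that under $D_y$ and uniformly in $\phi$,*
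$$\operatorname{dist}\big(w_{y,\phi}\,\xi-\delta\phi,\ \delta\mathbb Z\big)=o_P(\delta/\lambda^2).$$

*(iv) $\tau\big(\sqrt{m\,\mathbf E_{D_0}w^2}+\lambda+B\big)=o(\delta/\lambda^2)$.*

*Then there are phases $\phi_1,\dots,\phi_C$, an arbitrarily large $M$, and a set $\mathcal K\subseteq\{|\xi|\le\tau\}$ for which the following focus admits a classifier with $\mathrm{Acc}\to1$. It gives weight $w_{y,\phi_y}$ on $F_y$, weight $M$ on the rest of $\mathcal K$, and weight $w$ elsewhere.*

**Proof:** Let
$$\mathcal K=\{|\xi|\le\tau,\ \operatorname{dist}(M\xi,\delta\mathbb Z)\le\delta\lambda^{-4}\}.$$
Because $\xi$ has a density, $D_0(\mathcal K)\to2\lambda/m$ as $M\to\infty$ with $m$ fixed. Choose $M$ large enough that $\lambda/m\le D_0(\mathcal K)\le3\lambda/m$ and that, with probability at least $1-1/m$,
$$\sum_{j\ne Z}w(x_j)|\xi(x_j)|+B|\xi(x_Z)|\le M\tau .$$

With probability tending to one, $x_Z\in F_Y$, no background lies in any $F_y$, and the number $k$ of backgrounds in $\mathcal K$ satisfies $1\le k\le4\lambda$. Together with the last display, this implies $|\xi(z)|\le2\tau$.

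Put $\bar W=(m-1)\mathbf E_{D_0}w$. The total weight is
$$Mk+\bar W+O_P\big(\sqrt{m\,\mathbf E_{D_0}w^2}+\lambda+B\big).$$
Its product with $\xi(z)$ is the weighted sum of the $\xi(x_j)$.

In that sum, the sinks contribute a number within $4\delta\lambda^{-3}$ of $\delta\mathbb Z$. Removing their original weights changes the sum in (ii) by at most $4\lambda\tau$. By (ii)–(iv), the statistic
$$T_k=(Mk+\bar W)\,\xi(z)/\delta$$
therefore lies within $o_P(\lambda^{-2})$ of $\phi_Y+\mathbb Z$.

The classifier does not know $k$. It *accepts* a class $y$ if $T_{k'}$ is within $\lambda^{-2}$ of $\phi_y+\mathbb Z$ for some integer $1\le k'\le4\lambda$, and it outputs any accepted class. The true class is accepted with probability tending to one.

To control false acceptances, use a random codebook: draw the $\phi_y$ independently and uniformly. On the event above, $z$ does not depend on $\phi_{y'}$ for $y'\ne Y$. Each wrong class is thus accepted with probability at most $4\lambda\cdot2\lambda^{-2}\to0$. Some fixed choice of phases does at least as well as the average. ∎

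### A.6 Proof of Theorem 3

Let $\xi(x)=\langle\mathbf e,x\rangle$ and $F_y=\{|\xi-y\Delta_0|<\Delta_0/2\}$. Then $D_y(F_y)\to1$ and $D_0(F_y)\le m^{-2}$. With probability tending to one, the foreground lies in $F_Y$ and no background lies in any $F_y$. It suffices to treat the largest permitted $r$.

**Proof of (a):** Apply Lemma 7 with $\delta=B=1$, $\tau\asymp\lambda^5/m$ and $w_{y,\phi}=\phi/(y\Delta_0)$. The error in (iii) is $O_P(1/\Delta_0)=O_P(\lambda^{-5})$. The foreground weight is at most $1/(4\sqrt\ell)$.

Let $L=\min\{Q-C-2,\lfloor\sqrt m\rfloor\}$ and $h=(mL)^{-1/3}\lambda^{-2}$, so that $Lh\le\lambda^{-2}$. For $0\le i<L$, set
$$w=(1+h)^{-i}\quad\text{when}\quad(1+h)^i\le|\xi|<(1+h)^{i+1}.$$
Set $w=m^{-2}$ elsewhere. The final focus has at most $L+C+2\le Q$ values.

These $L$ bands have total probability $\asymp Lh$. On them, $w\xi$ differs from $\pm1$ by at most $h$, and the error has mean zero by symmetry. The total error has variance $O(mLh^3)=O(\lambda^{-6})$. The remaining backgrounds contribute $O_P(1/m)$. This proves (ii), and (iv) holds because $w\le1$.

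The bands have weights at least $1/2$. With probability tending to one they contain $\asymp mLh=(mL)^{2/3}\lambda^{-2}$ backgrounds. For fixed $C$ and large $m$, this exceeds $\min\{m,(mQ)^{2/3}\}/\ell$.

Now suppose $Q\ge\sqrt m\,\ell^2$. Take $h=m^{-1/2}\lambda^{-3}$ and $t_i=m^{-1/2}(1+h)^i$ for $i\ge0$. Set $w=1/t_i$ when $t_i\le|\xi|<t_{i+1}$ and $|\xi|\le2\sqrt\ell$. Set $w=1$ elsewhere. This uses $O(\sqrt m\,\ell\lambda^3)=o(Q)$ values.

The rounding errors have total variance at most $mh^2=\lambda^{-6}$. Backgrounds with $|\xi|<m^{-1/2}$ contribute a centred sum of variance $O(m^{-1/2})$. With probability tending to one, no background has $|\xi|>2\sqrt\ell$. So (ii) holds.

Also $\mathbf E_{D_0}w^2=O(\sqrt m)$, which gives (iv). Every background has weight at least $1/(2\sqrt\ell)$, so the foreground is last. ∎

For (b) and (c), let $x'$ be the component of $x$ orthogonal to $\mathbf e$, and put $d'=d-1$. Outside the sets $F_y$, give weight $1$ on a half-space $\{\xi\le t\}$ of Gaussian measure $2r/m$, and weight $m^{-3}$ on its complement. When $r=m-1$, give weight $1$ everywhere outside the $F_y$. On $F_y$ give a weight $\omega_y\in(0,1)$, specified below.

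Let $N$ be the number of backgrounds of weight $1$. With probability tending to one, $N\asymp r$ and at least $r$ backgrounds outrank the foreground.

**Proof of (b):** If $d\le m$, part (a) suffices, so assume $d>m$. Then $N\to\infty$ and $N/\sqrt{d'}\to0$ in probability. Choose $\omega_y$ with $2\omega_y-\omega_y^2=y/(C+1)$.

The weights depend only on the $\xi(x_j)$. Given these values and $(Y,Z)$, we have $z'\sim N(a_Z\mu_Y',|a|^2I_{d'})$. Since $a_Z\le|a|$ and $|\mu_Y|\le\ell$,
$$|z'|^2=|a|^2d'\big(1+O_P(d'^{-1/2})\big).$$
Therefore
$$\frac{d'}{|z'|^2}=\frac{(N+\omega_Y)^2}{N+\omega_Y^2}+o_P(1)=N+\frac Y{C+1}+o_P(1).$$
The fractional part identifies $Y$. ∎

**Proof of (c):** If $d\le m^{2/3}$, part (a) suffices, so assume $d>m^{2/3}$. Then $N\to\infty$ and $N/d'\to0$ in probability. Take $\omega_y=y/(C+1)$.

Choose a shell $\{\sqrt{d'}\le|x'|\le\sqrt{d'}+\epsilon_m\}$ of Gaussian measure $1/m$. The density of $|x'|$ near $\sqrt{d'}$ is bounded below by an absolute constant, so $\epsilon_m=O(1/m)$. On this shell, outside the $F_y$, change the weight to the integer $M=\lceil md'^{1/4}\rceil$. The focus now has at most $C+3$ values, and no background weight has decreased.

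The number $k$ of backgrounds in the shell is independent of $Y$ and converges in law to $\mathrm{Poisson}(1)$. Call these backgrounds sinks.

Condition on $Y$, $Z$, $x_Z$, and on $\xi(x_j)$ and $|x_j'|$ for every background. This fixes the weights and leaves the directions of the background vectors $x_j'$ independent and uniform. With probability tending to one, every $|x'_j|$ is at most $2\sqrt{d'}$.

Let $U$ be the weighted sum of the $x_j'$ over all segments other than the sinks. Their total weight is $W'=N+\omega_Y+o(1)$, and $|U|=O_P(\sqrt{Nd'})$. Hence $|z'|^2/d'$ tends in probability to $0$ when $k=0$, and to $1/k$ for each fixed $k\ge1$. So the test $|z'|^2>3d'/4$ recognises the event $k=1$ with vanishing error.

On that event, let $x$ be the sink. Its direction is uniform and independent of $U$, so $\langle x',U\rangle=O_P(\sqrt{Nd'})$. It follows that
$$\frac{|x'+U/M|^2}{d'}=1+O_P\Big(\frac{\epsilon_m}{\sqrt{d'}}+\frac{\sqrt{N/d'}}M+\frac N{M^2}\Big)=1+o_P(1/M).$$
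Since $W'=O(M)$,
$$\frac{M\sqrt{d'}}{|z'|}=\frac{(M+W')\sqrt{d'}}{|x'+U/M|}=M+N+\frac Y{C+1}+o_P(1).$$
The classifier reads this fractional part when the test succeeds, and outputs class $1$ otherwise. Its accuracy tends to $e^{-1}+(1-e^{-1})/C$. ∎

### A.7 Proof of Theorem 4

Fix a unit vector $\mathbf e$. Choose a Lebesgue point $t_0$ at which the density of $\langle\mathbf e,x\rangle$ under $D_0$ is positive, and put $\xi(x)=\langle\mathbf e,x\rangle-t_0$. The number $\tau$ in Lemma 7 then satisfies $\tau\asymp\lambda^5/m$. Let $F_y$ be the set carrying $D_y$, so that (i) holds, and take $\delta=m^{-1/4}$.

For $\phi\in[0,1]$ and $|\xi(x)|\ge\sqrt\delta$, let $w_\phi(x)$ be the smallest number that is at least $e^{f_0(x)}$ and satisfies $w_\phi(x)\xi(x)\in\delta(\phi+\mathbb Z)$. Then
$$0\le w_\phi(x)-e^{f_0(x)}\le\delta/|\xi(x)|\le\sqrt\delta .$$
For $|\xi(x)|<\sqrt\delta$, put $w_\phi(x)=m^{-2}$.

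Use $w_\phi$ with $\phi=0$ as the weight $w$, and use the restriction of $w_\phi$ to $F_y$ as $w_{y,\phi}$. All these weights are bounded by a constant $B$.

The errors in (ii) and (iii) come only from the slab $\{|\xi|<\sqrt\delta\}$, and total at most $\sqrt\delta/m$. Condition (iv) holds because $\tau\sqrt m=O(\lambda^5m^{-1/2})=o(\delta/\lambda^2)$. Lemma 7 therefore gives models with $\mathrm{Acc}\to1$.

The sinks lie inside the slab. Outside it, $f_m=f_0+O(\sqrt\delta)$. Each $D_k$ has a density, so the probability of the slab tends to zero under each of them. ∎
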